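\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\hM}{\widehat{\mathcal M}}

\begin{document}
\title{\bf Classification in the Posterior Drift Model at All Smoothness Orders: Minimax Rates and Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier is often trained on labels whose conditional law differs from the one on which it is tested. For this posterior drift model, \cite{LLS} found the minimax excess risk when the source and target regression functions have H\"older orders $\beta_P,\beta_Q\le1$, their signals are linked from both sides by an exponent $\gamma$, and the noise exponent $\alpha$ is not too large. We remove the restrictions on $\beta_P$, $\beta_Q$ and $\alpha$. Unless the risk is exponentially small, we determine it up to logarithmic factors for every $\gamma$ outside a finite set of resonant rational values. At those values we determine it when one covariate distribution is known. Beyond order one, the rate can depend on both smoothness orders at once, its exponent can jump at a resonant $\gamma$, and two samples can be polynomially better than either alone. We also settle, without logarithmic factors, the one-sided case that \cite{LLS} left open.
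\end{abstract}

\noindent{\it Keywords:} Transfer Learning, Posterior Drift, Higher-Order Smoothness, Minimax Rate

\section{Introduction}
Labelled data from the population of interest are often scarce, while data from a related population are plentiful. Transfer learning asks how much this \textit{source} sample helps with the \textit{target} task. In the \textit{posterior drift} model, the two populations have comparable covariate distributions but different regression functions. \cite{CW} introduced the relative signal exponent $\gamma$ and obtained the minimax rate when the target regression function has H\"older order $\beta_Q\le1$. For the same range of $\beta_Q$, \cite{RCS} allowed the two decision boundaries to differ. \cite{FGK} studied unreliable sources; they include smooth ones, but their rate does not involve the source order. Other recent work treats privacy constraints \citep{ACC} and reweighting \citep{CF}.

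The closest work is \cite{LLS}, who gave the source its own order $\beta_P\le1$. Put $b=\max(\beta_Q,\beta_P/\gamma)$ and let $\alpha$ be the noise exponent. Under a two-sided signal condition and $\alpha b\le d$, their minimax rate is of order
\begin{equation}\label{eq:old}
\min\Big\{n_P^{-\frac{1+\alpha}{2\gamma+d/b}},\ n_Q^{-\frac{1+\alpha}{2+d/b}}\Big\}.
\end{equation}
Thus each sample fully inherits the better of the two smoothness orders. Their analysis does not cover orders above one, and it has no lower bound for $\alpha b>d$. Under the original one-sided signal condition, their bounds differ polynomially when $\beta_P>\gamma\beta_Q$ and the target sample is large. This paper addresses these three questions.

\textbf{Terminologies and Notation:} We write $\lambda$ for Lebesgue measure, $B(x,r)$ for a closed Euclidean ball, and $\cN(E,r)$ for the least number of balls of radius $r$ that cover $E$. The largest absolute partial derivative of order $j$ of $m$ is $|D^jm|$. Let $n=n_P+n_Q$ and $L=\log^2n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension and the fixed parameters, and $n$ is sufficiently large. We write $a\lessapprox a'$ for $a\le L^{O(1)}a'$, and set $1/0=\infty$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the class $\cH(\beta)$ consists of the functions $m:\mathbb R^d\to[-1/2,1/2]$ with $|D^jm|\le C_\beta$ for $1\le j\le k$ whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $C_\beta$. The class $\cH(0)$ consists of all measurable functions with this range.

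\subsection{Classification under posterior drift}
We observe independent i.i.d.\ samples of sizes $n_P$ and $n_Q$ from distributions $P$ and $Q$ on $[0,1]^d\times\{0,1\}$. For $i\in\{P,Q\}$, let $\mu_i$ be the covariate distribution, $\eta_i$ the regression function, and $m_i=\eta_i-1/2$. The excess risk of a classifier is
\[
\cR_Q(\widehat f)=2\,\mathbb E\int|m_Q|\,\mathbb I\{\widehat f\ne\mathbb I(m_Q\ge0)\}\,d\mu_Q .
\]
In the two-sided model, $m_i\in\cH(\beta_i)$, the two functions have the same sign, and $|m_P|\asymp|m_Q|^\gamma$ on the common support. Put
\[
\gamma_P=\gamma,\qquad\gamma_Q=1,\qquad b_i=\beta_i/\gamma_i .
\]
Relabel $\{P,Q\}$ as $\{S,R\}$, for smoother and rougher, so that $b=b_S\ge b_R$. We call $\gamma$ \textit{resonant} if $\gamma=j/k$ for integers $1\le j<\beta_P$ and $1\le k<\beta_Q$. There are finitely many resonant values, and none if $\min(\beta_P,\beta_Q)\le1$.

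\subsection{Our Contributions}
The first contribution is the minimax rate of the two-sided model for arbitrary $\beta_P,\beta_Q,\alpha$ (Theorems \ref{thm:upper} and \ref{thm:lower}). It is the value of an explicit optimization in at most $\lceil\beta_S\rceil$ variables, which Corollary \ref{cor} solves in several regimes. In general the rougher sample inherits only part of the better smoothness, and (\ref{eq:old}) fails. Two examples show what else changes. Logarithmic factors are omitted in both.

\textit{Resonance.} Let $d=4$, $\alpha=1$, $\beta_P=3$, $\beta_Q=4$ and $n_Q=0$. The minimax rate is $n_P^{-e(\gamma)}$, where
\begin{equation}\label{eq:ex1}
e(1)=\frac35,\qquad\lim_{\gamma\to1,\ \gamma\ne1}e(\gamma)=\frac8{13}.
\end{equation}
Formula (\ref{eq:old}) would give $2/3$ for both. The jump occurs because a smooth function vanishes to an integer order, unless it is flat to the order of its smoothness. Two integer orders can have ratio $\gamma$ only for special $\gamma$.

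\textit{Synergy.} Let $d=2$, $\gamma=1$, $\alpha=3/4$, $\beta_P=2$ and $\beta_Q\le1$. The minimax rate is
\begin{equation}\label{eq:ex2}
\min\big\{n_P^{-7/12},\ n_P^{-1/12}n_Q^{-1/2},\ n_Q^{-4/7}\big\}.
\end{equation}
If $n_Q=n_P^a$ with $1<a<7/6$, it is polynomially faster than both single-sample rates. \cite{XZY} found an effect of this kind in regression with a known link. It is absent from (\ref{eq:old}).

The second contribution is Theorem \ref{thm:one}. It shows that (\ref{eq:old}) is the exact rate of the one-sided model in the regime that \cite{LLS} left open.

These results have limits. The upper bound in Theorem \ref{thm:upper} loses a power of $\log n$. For resonant $\gamma$ it uses knowledge of $\mu_R$, although (\ref{eq:ex1}) and (\ref{eq:ex2}) hold without that knowledge. Our main classifier needs the smoothness orders and is not computationally efficient.

\section{A Multiscale Elimination Classifier}\label{sec:alg}
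Local polynomials describe the sign of $m_S$, and the $R$-sample can refute a wrong description. We therefore let candidate polynomials challenge one another and classify with the survivors.

Consider the dyadic cubes $I$ of $[0,1]^d$ with side $h\ge n^{-K}$, where $K$ is a large constant and each generation is a partition. Let $I^+$ be the concentric cube of side $3h$. For $m\in\cH(\beta_S)$, let $\pi_I[m]$ be its Taylor polynomial of degree $\lceil\beta_S\rceil-1$ at the center of $I$, with coefficients rounded toward zero to multiples of $h^{\beta_S}$. For a suitable constant $C_1$,
\begin{equation}\label{eq:approx}
|m-\pi_I[m]|\le u_I:=C_1h^{\beta_S}\quad\text{on }I^+ .
\end{equation}
A \textit{candidate} is a polynomial $\pi=\pi_I[m]$ together with its cube. There are $n^{O(1)}$ candidates. For $\sigma=\pm1$ let
\[
A^\sigma(\pi)=\{x\in I^+:\sigma\pi(x)\ge2u_I\}.
\]
Set $\epsilon_I=c_1h^{b\gamma_R}$, with $c_1$ so small that the signal condition gives $|m_R|\ge\epsilon_I$ at all points of the support $\Omega$ where $|m_S|\ge u_I$.

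A \textit{challenge} consists of two candidates $\pi,\pi'$, with arbitrary cubes $I,I'$, and a sign $\sigma$. Its disputed set is $E=A^\sigma(\pi)\cap A^{-\sigma}(\pi')$. Write $(X_j,Y_j)$ for the $R$-sample and $n_E$ for the number of $X_j$ in $E$.

\smallskip
\noindent\textbf{Test 1.} Reject $\pi$ if $\sigma\sum_{X_j\in E}(Y_j-1/2)<-\sqrt{Ln_E}$.

\smallskip
\noindent\textbf{Test 2} (only for resonant $\gamma$). Consider the compact convex subsets of $L^2(\mu_R)$
\[
\mathcal K_1=\{\phi\in\cH(\beta_R):\sigma\phi\ge0\text{ on }E\cap\Omega\},\quad
\mathcal K_2=\{\phi\in\cH(\beta_R):\sigma\phi\le-\epsilon_{I'}\text{ on }E\cap\Omega\}.
\]
If both are nonempty, let $(\phi_1,\phi_2)$ be a closest pair. Reject $\pi$ if $n_R\|\phi_1-\phi_2\|^2\ge L$ and
\[
\sum_j(\phi_1-\phi_2)(X_j)\Big[Y_j-\frac12-\frac{(\phi_1+\phi_2)(X_j)}2\Big]<0 .
\]

We also use Theorem 3.2 of \cite{AT}. Suppose that $\beta_i>0$, $n_i\ge1$ and Assumptions \ref{a1} and \ref{a2} below hold. Their local polynomial estimator $\widehat m_i$ then satisfies, for almost every $x\in\Omega$ and every $t>0$,
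\begin{equation}\label{eq:AT}
\mathbb P(|\widehat m_i(x)-m_i(x)|\ge t)\le C\exp\big(-c\,n_i^{2\beta_i/(2\beta_i+d)}t^2\big).
\end{equation}

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Run the tests on all challenges. Let $\hM$ be the set of $m\in\cH(\beta_S)$ for which no $\pi_I[m]$ is rejected.
\item For each $I$, choose from $\{\pi_I[m]:m\in\hM\}$ a basis $\mathcal B_I$ of its span with the largest absolute determinant.
\item Scan the cubes containing $x$ from largest to smallest. Stop when some $\pi\in\mathcal B_I$ has $|\pi(x)|\ge5u_I$, and let $\widehat\sigma(x)$ be the sign of the first such $\pi(x)$. If this never happens, set $\widehat\sigma(x)=1$.
\item If $|\widehat m_i(x)|>\sqrt L\,n_i^{-\beta_i/(2\beta_i+d)}$ for some $i$ with $\beta_i,n_i>0$, output $\widehat f_{\rm el}(x)=\mathbb I(\widehat m_i(x)>0)$ for the first such $i$. Otherwise output $\mathbb I(\widehat\sigma(x)=1)$.
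\end{enumerate}
\end{algorithm}

Building estimators from tests between convex sets goes back to \cite{LC} and \cite{Bi}. The basis $\mathcal B_I$ is a barycentric spanner in the sense of \cite{AK}. It has at most $p$ elements, where $p$ is the dimension of the polynomial space. By Cramer's rule,
\begin{equation}\label{eq:span}
|\pi_I[m](x)|\le p\max_{\pi\in\mathcal B_I}|\pi(x)|\qquad\text{for all }m\in\hM\text{ and all }x,
\end{equation}
with an empty maximum read as zero. So a few survivors detect every place where some survivor is large, and we pay only for the mistakes of these few.

\section{Asymptotic Theory}
We first treat the two-sided model, then evaluate its rate, and finally turn to the one-sided model.

\subsection{Minimax Rate for the Excess Risk at All Orders}
The assumptions are those of \cite{LLS}, with no upper limit on the orders.

\begin{assumption}\label{a1}(Common Support and Strong Density)
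The measures $\mu_P,\mu_Q$ have the same support $\Omega$ and densities in $(c_\lambda,c_\lambda^{-1})$ on it. Moreover, $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\lambda$.
\end{assumption}
\begin{assumption}\label{a2}(H\"older Smoothness)
$m_i\in\cH(\beta_i)$, where $\beta_P,\beta_Q\ge0$ are not both zero.
\end{assumption}
\begin{assumption}\label{a3}(Noise Condition)
$\mu_Q(|m_Q|<t)\le C_\alpha t^\alpha$ for $0<t\le1/2$, where $\alpha\ge0$.
\end{assumption}
\begin{assumption}\label{a4}(One-Sided Signal Condition)
$m_Pm_Q\ge0$ and $|m_P|\ge C_\gamma|m_Q|^\gamma$ on $\Omega$.
\end{assumption}
\begin{assumption}\label{a5}(Two-Sided Signal Condition)
In addition, $|m_P|\le C_\gamma^{-1}|m_Q|^\gamma$ on $\Omega$.
\end{assumption}

Let $\theta$ collect the parameters. Let $\Pi(\theta)$ be the class defined by Assumptions \ref{a1}--\ref{a4}, and $\Pi'(\theta)$ the subclass that also satisfies Assumption \ref{a5}.

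The rate depends on how fast $|m_Q|$ can grow around a point that is hard to classify. We record this growth by a Newton polygon. Let
\[
\cT=\{j/\gamma_S:j\in\mathbb N,\ 1\le j<\beta_S\}\cup\{b\},\qquad t_0=\min\cT,\qquad\kappa=\max(t_0,b_R).
\]

\begin{definition}
A \textit{profile} of \textit{width} $w\in(0,1]$ is a function $T:[w,1]\to(0,1]$ with $T(1)=1$ such that $\log T(r)$ is convex and piecewise linear in $\log r$, with slopes in $\cT$. Its \textit{level} is $\delta=T(w)$. It is \textit{admissible} if every maximal linear piece, with slope $t$, satisfies
\begin{enumerate}[label=(P\arabic*)]
\item\label{p1} $\alpha t\le d$;
\item\label{p2} $\gamma_Rt$ is an integer, or $T(r)\le r^{b_R}$ throughout the piece.
\end{enumerate}
\end{definition}

If an admissible profile exceeds $r^{b_R}$ somewhere, then its slope $t$ there is below $b_R$ by convexity. Both $t$ and $\gamma t$ are then integers, so $\gamma$ is resonant.

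Given a profile, let $h_i=\delta^{1/b_i}$, with $h_i=0$ if $b_i=0$. Let $\ell$ be the least $r$ with $T(r)=r^b$. Since $T(r)\ge r^b$, we have $w\vee h_R\le h_S\le\ell$. Define
\[
U(r)=\min_{r\le s\le\ell}\frac rs\,T(s)^\alpha\quad(w\le r\le\ell),\qquad
\Psi(T)=\delta\min\bigg\{U(w),\ \frac{U(h_S)}{n_R\delta^{2\gamma_R}h_S^d}\cdot\frac w{w\vee h_R}\bigg\}.
\]
As the proofs show, $U(r)$ is the order of the largest possible volume of the $r$-neighborhood of the points with growth $T$. Call $T$ \textit{feasible} if
\begin{equation}\label{eq:feas}
n_i\delta^{2\gamma_i}(w\vee h_i)^d\le1\qquad\text{for }i=P,Q.
\end{equation}
The rate is
\[
\psi(n_P,n_Q)=\sup\{\Psi(T):T\text{ admissible and feasible}\}.
\]
Call the parameters \textit{degenerate} if no admissible profile has $w<1$. This requires $\alpha b>d$.

\begin{theorem}\label{thm:upper}
If the parameters are not degenerate, then for a constant $C$,
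\[
\sup_{(P,Q)\in\Pi'(\theta)}\cR_Q(\widehat f_{\rm el})\le(\log n)^C\,\psi(n_P,n_Q).
\]
The classifier uses $\mu_R$ only when $\gamma$ is resonant. If the parameters are degenerate, then the minimax excess risk over $\Pi'(\theta)$ is at most $Ce^{-cn}$.
\end{theorem}

The next theorem gives the matching lower bound. It requires the constants of the class to leave some room.

\begin{theorem}\label{thm:lower}
Suppose that the parameters are not degenerate and $r_\lambda\le1$. Suppose that $c_\lambda,C_\gamma$ are small enough and $C_\alpha$ is large enough, in terms of the other parameters. Then
\[
\inf_{\widehat f}\sup_{(P,Q)\in\Pi'(\theta)}\cR_Q(\widehat f)\gtrsim\psi(n_P,n_Q),
\]
even if $\widehat f$ may depend on $\mu_P$ and $\mu_Q$.
\end{theorem}

Together the theorems identify $\psi$ as the minimax rate up to logarithmic factors. The least favorable supports have gaps, as Assumption \ref{a1} permits. We make no optimality claim for the smaller class with $\Omega=[0,1]^d$.

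\subsection{Explicit Rates and Phase Transitions}
For $\tau\in[t_0,b]$, let $\tau^-\le\tau\le\tau^+$ be the nearest elements of $\cT$ on either side.

\begin{corollary}\label{cor}
Suppose that $\alpha b\le d$ and $\gamma_R\ge1/2$. Then
\[
\psi(n_P,n_Q)=\min\Big\{n_S^{-\frac{1+\alpha}{2\gamma_S+d/b}},\ n_R^{-\frac{1+\alpha}{2\gamma_R+d/b+\Delta}}\Big\}
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_S\le1$, or $b_R=b$, or $\alpha b\le1$, then $\Delta=0$. The first two cases do not need $\gamma_R\ge1/2$.
\item If $\gamma$ is not resonant and $\alpha\kappa^-\ge1$, then
\[
\Delta=\Delta_0:=\alpha\max\Big\{\kappa^-\Big(\frac1\kappa-\frac1b\Big),\ 1-\frac{\kappa^+}b\Big\}.
\]
\item If $\gamma=1$, $\alpha\ge1$ and $b_R>1$, then, with $j$ ranging over integers,
\[
\Delta=\min\bigg\{\frac d{b_R}-\frac db,\ \ \Delta_0\vee\max_{1\le j<b_R}\Big[\alpha\Big(1-\frac jb\Big)-\frac1j+\frac1{b_R}\Big]\bigg\}.
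\]
\end{enumerate}
\end{corollary}

Part (a) recovers (\ref{eq:old}) and extends its range. In part (b), $\Delta_0>0$ whenever $\beta_S>1$ and $b_R<b$, so (\ref{eq:old}) is then false.

In example (\ref{eq:ex1}), $S=Q$ for $\gamma$ near one, and $\Delta_0\to1/4$ as $\gamma\to1$. At $\gamma=1$, part (c) gives $\Delta=1/3$, from $j=2$. The resulting rate $n_P^{-3/5}$ is attained by Step 4 of Algorithm \ref{alg} alone, by (\ref{eq:AT}) and Assumption \ref{a3}. So $\mu_P$ need not be known.

In example (\ref{eq:ex2}), $S=P$ and $\cT=\{1,2\}$. A profile is determined by $\delta$ and $q=\ell/\sqrt\delta\in[1,\delta^{-1/2}]$, and
\[
\Psi(T)=\delta^{7/4}\min\{q^{-1/2},\,q^{1/2}/(n_Q\delta^3)\}.
\]
Feasibility means $n_P\delta^3\le1$ and $n_Q\delta^3\le q^2$. The maximum is attained at $\delta=\min(n_P^{-1/3},n_Q^{-2/7})$ and $q=\max(1,n_Q\delta^3)$, which gives (\ref{eq:ex2}).

\subsection{Extensions to the One-Sided Signal Condition}
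For $\beta_P>\gamma\beta_Q$, the upper bound of \cite{LLS} over $\Pi(\theta)$ has $d/\beta_Q$ in place of $d/b$ in the second term of (\ref{eq:old}). This loss can be removed.

\begin{theorem}\label{thm:one}
Suppose that $\beta_S\le1$ and $\alpha b\le d$. A local majority vote, which uses neither $\mu_P$ nor $\mu_Q$, has excess risk at most a constant times (\ref{eq:old}), uniformly over $\Pi(\theta)$. With constants as in Theorem \ref{thm:lower}, (\ref{eq:old}) is therefore the exact minimax rate over $\Pi(\theta)$.
\end{theorem}

Theorem \ref{thm:upper} also holds over $\Pi(\theta)$ if $S=Q$ and either $\gamma\in\mathbb N$ or $\beta_P\le\gamma$. Indeed, for $S=Q$ its proof uses Assumption \ref{a5} only to obtain \ref{p2}, which is automatic in these cases. We leave the general one-sided problem with $\beta_S>1$ open. Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering
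\caption{\it Agreement of upper and lower bounds for nondegenerate parameters.}\label{tab}
\begin{tabular}{llll}
\hline
Class & Regime & \cite{LLS} & This paper\\\hline
$\Pi'$ & orders $\le1$, $\alpha b\le d$ & exact & exact\\
$\Pi$ & the same, $\beta_P>\gamma\beta_Q$, $n_Q>0$ & polynomial gap & exact\\
$\Pi'$ & an order $>1$, $\gamma$ not resonant & not treated & up to logarithms\\
$\Pi'$ & $\gamma$ resonant, $\mu_R$ known & not treated & up to logarithms\\\hline
\end{tabular}
\end{table}

\appendix
\section{Proofs}
\subsection{Properties of profiles}
\begin{lemma}\label{lem:prof}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For admissible $T$, $U(r)/r$ is nondecreasing and $U(r)/r^d$ is nonincreasing.
\item Let $0<\delta<1$ and $\tau\in[t_0,b]$. Then
\[
T_{\delta,\tau}(r)=\max\{\delta(r/\delta^{1/\tau})^{\tau^-},\,r^{\tau^+}\},\qquad\delta^{1/\tau}\le r\le1,
\]
is a profile of level $\delta$ with $T_{\delta,\tau}(r)\le r^\tau$. It dominates every profile of level $\delta$ and width at least $\delta^{1/\tau}$.
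\item If $T$ is admissible and satisfies (\ref{eq:feas}) with $\lessapprox$ in place of $\le$, then $\Psi(T)\lessapprox\psi$.
\item For nondegenerate parameters, $\psi\ge n^{-K_0}$ for a constant $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is immediate. Let $r<r'$. For $s\in[r,r']$, \ref{p1} gives $T(s)^\alpha\ge(s/r')^dT(r')^\alpha$, so $(r/s)T(s)^\alpha\ge(r/r')^dU(r')$. For $s\ge r'$ the left side is at least $(r/r')U(r')$.

(b) The first sentence follows from the endpoint values and convexity. Let $ar^t$ be a piece of the other profile. Convexity gives $a\le1$ and $a\delta^{t/\tau}\le\delta$. So $ar^t$ is at most the first term of $T_{\delta,\tau}$ if $t\le\tau^-$, and at most the second if $t\ge\tau^+$.

(c) For large $n$ the hypothesis forces $w<1$. Let $t$ be the last slope. Put $T_q(r)=q^tT(r/q)$ on $[qw,q]$ and $T_q(r)=r^t$ on $[q,1]$. If $t\ge b_R$, this preserves the inequality in \ref{p2}. If $t<b_R$, then $T(r)>r^{b_R}$ for all $r<1$, so every slope satisfies the integer alternative. Hence $T_q$ is admissible. It is feasible for $q=L^{-C}$ with $C$ large. In logarithmic coordinates $T$ is Lipschitz, and each of $T,w,\ell,\delta,h_S,w\vee h_R$ changes by $O(\log(1/q))$. So does $\Psi$.

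(d) If $t$ is the last slope of an admissible profile, then $r^t$ is admissible at every level. At level $\delta=n^{-1/(2\min(1,\gamma))}$ it is feasible, and $\Psi\ge\delta^{1+\alpha}w^2$.
\end{proof}

\subsection{Geometry near the decision boundary}
We use the inequality of \cite{BG}: if $\pi$ is a polynomial of degree $k$, $B$ is a ball and $E\subset B$ has positive measure, then $\sup_B|\pi|\le(4d\lambda(B)/\lambda(E))^k\sup_E|\pi|$. Apply it to a Taylor polynomial, with $E$ the part of $\Omega\cap B(x,r)$ where $\pi^2$ is at most twice its average. For $m\in\cH(\beta)$, $\beta>0$, $x\in\Omega$ and $0<r\le1$, Assumption \ref{a1} then gives
\begin{equation}\label{eq:norm}
\max_{0\le j<\beta}|D^jm(x)|r^j+r^\beta\asymp\sup_{\Omega\cap B(x,r)}|m|+r^\beta\asymp\Big(r^{-d}\int_{\Omega\cap B(x,r)}m^2\Big)^{1/2}+r^\beta .
\end{equation}

Let $\cF\subset\cH(\beta_S)$ be any family containing $m_S$. For $x\in\Omega$ put
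\[
G_x(r)=r^b\vee\max_{0\le j<\beta_S}\Big(\sup_{m\in\cF}|D^jm(x)|\,r^j\Big)^{1/\gamma_S},\qquad M_x(r)=\sup_{\Omega\cap B(x,r)}|m_Q| .
\]
Then $M_x\lesssim G_x$. For a profile $T$ and a large constant $C_0$, let
\[
Z_T=\{x\in\Omega:C_0^{-1}\le G_x(r)/T(r\vee w)\le C_0\text{ for }0<r\le1\}.
\]
The constants in the next two lemmas do not depend on $\cF$.

\begin{lemma}\label{lem:type}
Every $x\in\Omega$ with $m_Q(x)\ne0$ lies in some $Z_T$. The points with $|m_Q(x)|\ge n^{-K_0}$ are covered by $L^{O(1)}$ such sets. If $\cF=\{m_S\}$, the profiles can be chosen admissible.
\end{lemma}

\begin{proof}
The function $\phi(y)=\log G_x(e^y)$, $y\le0$, is convex and piecewise linear, with slopes in $\{0\}\cup\cT$. It is constant near $-\infty$, and $\phi(0)=O(1)$. Subtracting $\phi(0)$ and dropping the constant piece gives a profile.

Now let $\cF=\{m_S\}$. Deleting intervals of bounded total length from the graph of $\phi$ and closing the gaps preserves convexity and changes $\phi$ by $O(1)$. We do this twice, keeping $\phi(0)=0$.

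Assumptions \ref{a1} and \ref{a3} give $r^d\lesssim M_x(r)^\alpha\lesssim G_x(r)^\alpha$. Since $\cT$ is finite, the terminal interval on which the slope exceeds $d/\alpha$ has length $O(1)$. Delete it. This gives \ref{p1}.

If $\beta_R=0$, then \ref{p2} is trivial. Otherwise define $G_x^R$ like $G_x$, using $m_R,\beta_R,\gamma_R,b_R$. By (\ref{eq:norm}) and Assumption \ref{a5},
\[
G_x^R(r)\asymp M_x(r)\vee r^{b_R}\asymp G_x(r)\vee r^{b_R}.
\]
The set $\{y:\phi(y)>b_Ry\}$ is an initial interval. On it, $\phi$ has slope below $b_R$ and differs by $O(1)$ from $\log G_x^R(e^y)$. The latter function has boundedly many pieces, whose slopes are $b_R$ or integer multiples of $1/\gamma_R$. Two affine functions with distinct slopes from a fixed finite set stay within $O(1)$ of each other only for a length $O(1)$. So the part of the initial interval where the slope of $\phi$ is not a multiple of $1/\gamma_R$ has length $O(1)$. Delete it. The graph to the right of the initial interval is unchanged, so \ref{p2} holds.

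Finally, a profile is determined by the logarithmic lengths of its pieces. These are $O(\log n)$ when $|m_Q(x)|\ge n^{-K_0}$. Keep one of the profiles obtained for each vector of integer parts of the lengths, and enlarge $C_0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every profile $T$, every $x\in\mathbb R^d$ and $w\le r\le s\le\ell$,
\[
\cN(Z_T\cap B(x,s),r)\lesssim(s/r)^{d-1},\qquad\cN(Z_T,r)\lesssim U(r)/r^d .
\]
\end{lemma}

\begin{proof}
The first bound multiplies across pieces. So we may assume that $T(\rho)^{\gamma_S}=a\rho^j$ on $[r,s]$, with $1\le j<\beta_S$, and that $s/r$ exceeds a large constant. Then $s^{\beta_S}\le as^j$, and for all $y\in Z_T$ and $m\in\cF$,
\[
|D^km(y)|\lesssim ar^{j-k}\quad(k<j),\qquad|D^km(y)|\lesssim as^{j-k}\quad(j\le k<\beta_S).
\]
At $\rho=\sqrt{rs}$, the term $\rho^{\beta_S}$ and all terms of $G_y(\rho)^{\gamma_S}$ with $k\ne j$ are therefore small multiples of $a\rho^j$. Hence, for each $y\in Z_T$, some $m\in\cF$ has $|D^jm(y)|\asymp a$.

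By Taylor's formula, the derivatives of order $j$ of this $m$ vary by $O(a(c+c^{\beta_S-j}))$ on $B(y,2cs)$. For a small constant $c$, there are thus a derivative $g$ of $m$ of order $j-1$ and a coordinate $l$ with $|\partial_lg|\asymp\|\nabla g\|\asymp a$ on this ball. We have $|g|\lesssim ar$ on $Z_T$, and hence on the $r$-neighborhood of $Z_T\cap B(y,cs)$. Every line in direction $l$ meets that neighborhood in length $O(r)$, so its volume is $O(rs^{d-1})$. Boundedly many balls $B(y,cs)$ cover $Z_T\cap B(x,s)$, and the first bound follows.

Next take a maximal $s$-separated subset of $Z_T$. Around its points, the open balls of radius $s/2$ are disjoint and have $\mu_Q$-mass $\gtrsim s^d$. On their intersections with $\Omega$ we have $|m_Q|\lesssim T(s)$. Assumption \ref{a3} gives $\cN(Z_T,s)\lesssim T(s)^\alpha/s^d$. Multiply by the first bound and minimize over $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
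For degenerate parameters, Lemma \ref{lem:type} shows that $|m_Q|\gtrsim1$ at all points of $\Omega$ where $m_Q\ne0$. Since $m_S$ is uniformly continuous, both $m_i$ keep their sign and stay bounded away from zero on $\Omega\cap B(x,c)$, for every such point $x$ and a fixed $c$. A majority vote of the larger sample in this ball errs with probability at most $Ce^{-c'n}$.

Now let the parameters be nondegenerate. By Lemma \ref{lem:prof}(d), we may ignore points with $|m_Q|<n^{-K_0}$ and events of probability $n^{O(1)}e^{-cL}$. By (\ref{eq:AT}) and Fubini's theorem, we may therefore assume two things about Step 4 of the algorithm. It never outputs a wrong sign from $\widehat m_i$, and it classifies $x$ correctly if $|m_i(x)|$ exceeds twice the threshold for some $i$.

\medskip\noindent\textit{Part 1: the tests.}
Call the candidates $\pi_I[m_S]$ true. We claim that, outside a negligible event, $m_S\in\hM$ and the following holds. If $\pi$ is not rejected, then every set $E=A^\sigma(\pi)\cap A^{-\sigma}(\pi_I[m_S])$ satisfies
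\begin{align}
\lambda(E\cap\Omega)&\lesssim L/(n_R\epsilon_I^2),\label{eq:t1}\\
r^d\,\cN(E\cap\Omega,r)&\lesssim L/(n_R\epsilon_I^2)\quad\text{for }r\asymp\epsilon_I^{1/\beta_R},\text{ if $\gamma$ is resonant.}\label{eq:t2}
\end{align}

Consider a challenge $(\pi,\pi',\sigma)$. By (\ref{eq:approx}), on $E\cap\Omega$ we have $\sigma m_R\ge0$ if $\pi$ is true, and $\sigma m_R\le-\epsilon_{I'}$ if $\pi'$ is true. Hoeffding's inequality gives $|\sum_{X_j\in E}(Y_j-\eta_R(X_j))|\le\sqrt{Ln_E}$. Chernoff's inequality gives $n_E\ge n_R\mu_R(E)/2$ when $n_R\mu_R(E)\ge L$. Both hold for all challenges outside a negligible event. So Test 1 rejects no true candidate, and it rejects $\pi$ when $\pi'$ is true and $n_R\mu_R(E)\epsilon_{I'}^2>8L$. This proves (\ref{eq:t1}).

In Test 2, put $\phi=\phi_1-\phi_2$. Each summand is bounded by one and has second moment at most $\|\phi\|^2$. By convexity, its mean is at least $\|\phi\|^2/2$ if $m_R\in\mathcal K_1$, and at most $-\|\phi\|^2/2$ if $m_R\in\mathcal K_2$. By Bernstein's inequality, outside a negligible event, Test 2 rejects no true candidate, and it rejects $\pi$ when $\pi'$ is true and $n_R\|\phi\|^2\ge L$. Also $|\phi|\ge\epsilon_{I'}$ on $E\cap\Omega$. Apply (\ref{eq:norm}) to $\phi/2$ on a maximal family of disjoint balls of radius $r=c\epsilon_{I'}^{1/\beta_R}$ centered in $E\cap\Omega$. For small $c$ this gives $\|\phi\|^2\gtrsim\epsilon_{I'}^2r^d\cN(E\cap\Omega,r)$, which proves (\ref{eq:t2}).

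\medskip\noindent\textit{Part 2: the loss on one profile.}
Use Lemma \ref{lem:type} with $\cF=\{m_S\}$, and fix one of the closed sets $Z=Z_T$ in the cover. It suffices to show that the loss on $Z$ is $\lessapprox\psi$. On $Z$ we have $|m_Q|\asymp\delta$, $|m_S|\asymp\delta^{\gamma_S}$ and $|m_R|\gtrsim\delta^{\gamma_R}$. Put $\nu=n_R\delta^{2\gamma_R}$.

Let $h\le1$ be the largest dyadic number for which $u=C_1h^{\beta_S}$ satisfies $(5p+1)u\le\inf_Z|m_S|$. Then $h\asymp h_S$, and $h\ge n^{-K}$ if $K$ is large. Let $W\subset Z$ be the set where $\widehat\sigma$ has the wrong sign.

Take $x\in Z$ and let $I\ni x$ have side $h$. By (\ref{eq:approx}) and (\ref{eq:span}), the scan stops at $I$ or at an ancestor $I'$. If $x\in W$, and the scan uses $\pi\in\mathcal B_{I'}$ and returns $\sigma$, then
\[
x\in E_x:=A^\sigma(\pi)\cap A^{-\sigma}(\pi_I[m_S]).
\]
Only $O(\log n)$ different sets $E_x$ occur for $x\in I$. Since $\epsilon_I\asymp\delta^{\gamma_R}$, we get
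\begin{equation}\label{eq:cell}
\lambda(W\cap I)\lessapprox\frac1\nu\cdot\frac w{w\vee h_R}.
\end{equation}
For $w\ge h_R$ this follows from (\ref{eq:t1}). For $w<h_R$ we have $T(w)>w^{b_R}$, so $\gamma$ is resonant. It then follows from (\ref{eq:t2}), because Lemma \ref{lem:cover} shows that $Z$ has volume $O(wh_R^{d-1})$ in any ball of radius $h_R$.

By Lemma \ref{lem:cover}, $\lambda(Z)\lesssim U(w)$ and $Z$ meets $O(U(h_S)/h_S^d)$ cubes of side $h$. Hence the loss on $Z$ is $\lesssim\delta\lambda(W)\lessapprox\Psi(T)$.

\medskip\noindent\textit{Part 3: profiles that cause no loss.}
We may assume that $n_i\delta^{2\gamma_i}h_i^d\lessapprox1$ for both $i$, since otherwise Step 4 classifies $Z$ correctly.

Next, $E_x$ contains a ball around $x$ of radius $\asymp\delta^{1/t_0}$. For $\beta_S>1$ this radius is of order $u$, and the claim holds because candidates have bounded gradients. For $\beta_S\le1$ it is of order $h$, and candidates are constant. So (\ref{eq:t1}) shows that $W$ is empty unless $\nu\delta^{d/t_0}\lesssim L$.

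We may therefore assume that $\nu\delta^{d/\kappa}\le L^{C_2}$ for a constant $C_2\ge2$. Define $v$ by $\nu v^d=L^{C_2}$, with $v=\infty$ if $\nu=0$. If $w\le v$, Lemma \ref{lem:prof}(c) completes the proof.

\medskip\noindent\textit{Part 4: wide profiles.}
It remains to treat $\delta^{1/\kappa}\le v<w$. Write $v=\delta^{1/\tau}$, so that $\kappa\le\tau<b$. In particular $v\ge h_R$, $\beta_S>1$ and $t_0=1/\gamma_S$. We will find an admissible profile $T'$ of level $\delta$ and width $v$, with associated $U'$ and $\ell'$, such that
\begin{equation}\label{eq:wide}
\cN(W,h_S)\lessapprox U'(h_S)/h_S^d .
\end{equation}
This suffices. Lemma \ref{lem:prof}(a) and $1/\nu\le v^d$ give $U'(h_S)/(\nu h_S^d)\le U'(v)$. So (\ref{eq:cell}) and (\ref{eq:wide}) give $\delta\lambda(W)\lessapprox\Psi(T')$, and Lemma \ref{lem:prof}(c) applies to $T'$.

Suppose first that $\alpha b\ge1$, and take $T'=T_{\delta,\tau}$. It satisfies \ref{p2} because $\tau\ge b_R$. The last slope of $T$ exceeds $\tau$, so it is at least $\tau^+$, and \ref{p1} follows. Since $\alpha b\ge1$, the minima defining $U$ and $U'$ may be extended to $s\le1$. Hence $T\le T'$ implies $U(h_S)\le U'(h_S)$, and Lemma \ref{lem:cover} gives (\ref{eq:wide}).

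Suppose now that $\alpha b<1$, and take $T'(r)=\max\{\delta(r/v)^{t_0},r^b\}$. Condition \ref{p1} is automatic, and $T'(r)\le r^\tau$ gives \ref{p2}. Here $U'(h_S)=h_S(\ell')^{\alpha b-1}$. Split $W$ into $O(\log n)$ parts according to the side of the cube $I'$ where the scan stops. Fix one part, write $u'=u_{I'}\ge u$, and use the family
\[
\cF=\{m_S\}\cup\{(u/u')m:m\in\hM\}.
\]
Let $x$ belong to this part. Either $I'$ is the unit cube or the scan passed its parent. So (\ref{eq:span}) gives $|m(x)|\lesssim u'$ for all $m\in\hM$, and hence $G_x(0+)\asymp\delta$.

Since $x\in Z$, the function $m_S$ varies by $O(c\delta^{\gamma_S})$ on $B(x,cw)$. For a small constant $c$ we thus have $B(x,cv)\subset A^{-\sigma}(\pi_I[m_S])$. But $\nu v^d\ge L^2$, so by (\ref{eq:t1}) this ball is not contained in $E_x$. Hence $\sigma\pi(y)<2u'$ for some $y\in B(x,cv)$, whereas $\sigma\pi(x)\ge5u'$. Write $\pi=\pi_{I'}[m]$ with $m\in\hM$. Then $|m(x)-m(y)|\ge u'$, and Taylor's formula gives
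\[
\max_{1\le j<\beta_S}(u/u')|D^jm(x)|v^j+v^{\beta_S}\gtrsim u .
\]
It follows that $G_x(r)\gtrsim\delta(r/v)^{t_0}$ for $r\ge v$. The same bound is trivial for $r\le v$.

Now cover this part of $W$ by Lemma \ref{lem:type} for the new family. Every profile $T''$ that is needed has level $\asymp\delta$. It also satisfies $(\ell'')^b=T''(\ell'')\gtrsim\delta(\ell''/v)^{t_0}$, that is, $\ell''\gtrsim\ell'$. By Lemma \ref{lem:cover},
\[
h_S^d\,\cN(Z_{T''},h_S)\lesssim h_S(\ell'')^{\alpha b-1}\lesssim U'(h_S).
\]
Summing over the profiles and the parts proves (\ref{eq:wide}). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Fix an admissible and feasible $T$. We build a hypercube of distributions with risk $\gtrsim\Psi(T)$. All constants are independent of $T$. Write $h=h_S$, $r_i=w\vee h_i$ and $\nu=n_R\delta^{2\gamma_R}$. On $[w,\ell]$ put
\[
V(r)=\min\Big\{U(r),\ \frac{U(h)}{\nu h^d}\max\big(r/r_R,(r/r_R)^d\big)\Big\}.
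\]
By Lemma \ref{lem:prof}(a), $V(r)/r$ is nondecreasing and $V(r)/r^d$ is nonincreasing. Since $\nu r_R^d\le1$, we have $V=U$ on $[h,\ell]$. Therefore
\begin{equation}\label{eq:V}
V\le T^\alpha,\quad V(\ell)=\ell^{\alpha b},\quad\delta V(w)=\Psi(T),\quad n_i\delta^{2\gamma_i}h^d\,\frac{V(r_i)}{V(h)}\le1\quad(i=P,Q).
\end{equation}
Let $k_0=|\cT|$, and fix $M\ge2$ with $M^{t_0\gamma_i}\ge4k_0$ for both $i$. We work in $[0,30M]^d$. Rescaling to the unit cube changes only constants.

\medskip\noindent\textit{Part 1: the support.}
Call $r=2^{-k}\ell$, $k\ge0$, a scale if $r\ge w$. For $a\in[w,\ell]$, let $\bar a$ be the least scale that is at least $a$. The function $g(r)=V(r)r^{-d}\ell^{d-\alpha b}$ satisfies $g(\ell)=1$ and $1\le g(r/2)/g(r)\le2^{d-1}$. So there are nested families $\mathcal J_r$ of dyadic subcubes of $[0,\ell]^{d-1}$ of side $r$, with $|\mathcal J_r|=2^{\lfloor\log_2g(r)\rfloor}$, in which all cubes of one scale have equally many children. For $d=1$ each family is a single point.

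A \textit{block} consists of boxes and clusters. The \textit{boxes} are $J\times[Mr,2Mr]$, for all scales $r$ and all $J\in\mathcal J_r$. To form the clusters, select at least a fraction $4^{1-d}$ of $\mathcal J_{\bar h}$ with mutual distances at least $3\bar h$. Each selected $J_0$ gives the \textit{cluster}
\[
F=\bigcup\{J\times[0,w]:J\in\mathcal J_{\bar w},\ J\subset J_0\}.
\]
By \ref{p1}, either $\alpha b\le d$ or $\ell=1$. So $N=\lceil\ell^{\alpha b/d-1}\rceil$ satisfies $N^d\asymp\ell^{\alpha b-d}$ and $\Lambda:=5M\ell N\le10M$. Let $\Omega$ consist of the translates of the block by $5M\ell\{0,\dots,N-1\}^d$, together with the \textit{outer cubes} $[2r,3r]^d$ for $r=\Lambda,2\Lambda,4\Lambda,\ldots\le10M$. Let $\mu_P=\mu_Q$ be uniform on $\Omega$.

We have $\lambda(\Omega)\asymp1$. The boxes of scale $r$ have total volume $\asymp V(r)$, and the clusters have total volume $\asymp V(w)$. Each piece of a cluster has sides $\asymp w$ and lies within $O(w)$ of a box of scale $\bar w$. Each box of scale $r<\ell$ lies within $O(r)$ of a box of scale $2r$. The boxes of scale $\ell$ fill a fixed fraction of every cell of the translation grid. The outer cubes continue this chain from size $\Lambda$ to size of order one. Hence Assumption \ref{a1} holds for small $c_\lambda$.

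\medskip\noindent\textit{Part 2: the base functions.}
Extend $T$ by $T(r)=r^b$ for all $r\ge\ell$. Then $T(r)=\max_ka_kr^{t_k}$ for $r\ge w$, with at most $k_0$ pieces, whose left endpoints are $s_k\le\ell$. Let $\chi$ and $\zeta$ be smooth functions with values in $[0,1]$. Require $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Require $\zeta=1$ on $[0,2]$ and $\zeta=0$ outside $[-1,3]$. Put
\[
B_i(z)=\zeta\Big(\frac z{M\ell}\Big)\sum_ka_k^{\gamma_i}z^{\gamma_it_k}\chi_{ik}(z),\qquad
\chi_{ik}(z)=\begin{cases}\chi(z/s_k),&T(s_k)\le s_k^{b_i},\\1,&\text{otherwise.}\end{cases}
\]
In the second case $\gamma_it_k$ is an integer, by the definition of $\cT$ for $i=S$ and by \ref{p2} for $i=R$. Such a term is a monomial times a cutoff. As $a_k\ell^{t_k}\le\ell^b\le\ell^{b_i}$, its $j$th derivative is $O(\ell^{\beta_i-j})$.

In the first case, $a_kz^{t_k}\le z^{b_i}$ holds at $z=s_k$ and at $z=\ell$. It therefore holds up to a constant on $[s_k/2,3M\ell]$, and the $j$th derivative of the term is $O(z^{\beta_i-j})$.

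Either estimate, for $j\le\lceil\beta_i\rceil$, bounds the H\"older norm of order $\beta_i$. Such a bound is preserved, up to a factor two, by sums of functions with disjoint supports. Hence
\[
\widetilde B_i(z)=\sum_{j=0}^{N-1}B_i(z-5M\ell j)+z^{b\gamma_i}\chi\Big(\frac z{2\Lambda}\Big)\zeta\Big(\frac z{15M}\Big)
\]
has bounded H\"older norm of order $\beta_i$; its last term is treated as in the first case. Moreover,
\begin{equation}\label{eq:B}
0\le B_i\le k_0\delta^{\gamma_i}\text{ on }[0,w],\qquad T^{\gamma_i}\le B_i\le k_0T^{\gamma_i}\text{ on }[w,2M\ell].
\end{equation}

\medskip\noindent\textit{Part 3: the hypercube.}
For each cluster $F$, mollification gives a function $\varphi_{iF}$ with values in $[0,1]$ that equals one on $F$, vanishes outside the $r_i$-neighborhood of $F$, and has $|D^j\varphi_{iF}|\lesssim r_i^{-j}$. Since $r_i\le h$, these neighborhoods are disjoint and miss the outer cubes. For signs $\omega=(\omega_F)$ put
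\[
m_i^\omega(x)=c\Big[\widetilde B_i(x_d)+2k_0\delta^{\gamma_i}\sum_F\omega_F\varphi_{iF}(x)\Big].
\]
We have $\delta^{\gamma_i}\le r_i^{\beta_i}$. So for a small constant $c$, $m_i^\omega\in\cH(\beta_i)$ and $|m_i^\omega|\le1/4$.

By (\ref{eq:B}), $\omega_Fm_i^\omega\asymp\delta^{\gamma_i}$ on $F$. On a box of scale $r$, the base function is at least $T(Mw)^{\gamma_i}\ge4k_0\delta^{\gamma_i}$, so $m_i^\omega\asymp T(r)^{\gamma_i}$. On an outer cube of side $r$, $m_i^\omega\asymp r^{b\gamma_i}$. Thus Assumptions \ref{a4} and \ref{a5} hold for small $C_\gamma$.

Since $V(r)/r$ is nondecreasing, the clusters and the boxes of scale at most $r$ have total volume $O(V(r))=O(T(r)^\alpha)$. If $\alpha b\le d$, the outer cubes on which $|m_Q^\omega|\lesssim t$ have volume $O(t^{d/b})=O(t^\alpha)$. Otherwise $\ell=1$, and $|m_Q^\omega|\asymp1$ on all outer cubes. Thus Assumption \ref{a3} holds for large $C_\alpha$.

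By (\ref{eq:V}), the joint laws of the two samples under neighboring $\omega$ have Kullback--Leibler divergence at most a constant times
\[
\sum_in_i\delta^{2\gamma_i}r_i^d\,\frac{|\mathcal J_{\bar r_i}|}{|\mathcal J_{\bar h}|}\asymp\sum_in_i\delta^{2\gamma_i}h^d\,\frac{V(r_i)}{V(h)}\le2 .
\]
The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ \citep[Lemma 2.6]{Ts}. As in Assouad's lemma, average over $\omega$. Any classifier then errs at each point of each cluster with probability bounded below. Its average excess risk is therefore $\gtrsim\delta V(w)=\Psi(T)$. \qed

\subsection{Proof of Corollary \ref{cor}}
Let $A_i=2\gamma_i+d/b$. Define $\Delta(T)$ by $U(h_S)\,w/(w\vee h_R)=\delta^{\alpha-\Delta(T)}$. Then
\begin{equation}\label{eq:cor}
\Psi(T)\le\delta^{1+\alpha}\min\{1,(n_R\delta^{A_R+\Delta(T)})^{-1}\},
\end{equation}
with equality if $U(w)=\delta^\alpha$. Feasibility for $S$ means $\delta\le n_S^{-1/A_S}$. We have $1+\alpha\le A_R$. So if $\Delta(T)\le\Delta'$ with $\Delta'\ge0$, the right side of (\ref{eq:cor}) is at most $n_R^{-(1+\alpha)/(A_R+\Delta')}$. In each case it remains to bound $\Delta(T)$ and to find a profile that attains the claimed value at the level $\delta=\min\{n_S^{-1/A_S},n_R^{-1/(A_R+\Delta)}\}$.

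(a) The profile $r^b$ attains the value. If $\beta_S\le1$ or $b_R=b$, then $w\vee h_R=h_S$, and feasibility alone gives the upper bound. If $\alpha b\le1$, then $U(h_S)\le h_S\ell^{\alpha b-1}\le\delta^\alpha$, so $\Delta(T)\le0$.

(b) Without resonance, every admissible profile satisfies $T(r)\le r^\kappa$, so $w\ge\delta^{1/\kappa}$. Lemma \ref{lem:prof}(b) gives $U(h_S)\le T_{\delta,\kappa}(h_S)^\alpha=\delta^{\alpha-\Delta_0}$. The profile $T_{\delta,\kappa}$ is admissible, and it has $U=T^\alpha$ because $\alpha\kappa^-\ge1$. Since $\alpha\kappa^\pm\le d$, we have $\Delta_0\le d/\kappa-d/b$. So it is feasible at the stated level.

(c) All profiles are admissible and have $U=T^\alpha$. By Lemma \ref{lem:prof}(b), the largest $\Delta(T)$ at width $\delta^{1/\tau}$ is
\[
\alpha\max\{\tau^-(1/\tau-1/b),\,1-\tau^+/b\}-(1/\tau-1/b_R)_+ .
\]
Over $\tau\ge b_R$ this is largest at $\tau=b_R=\kappa$. On each interval $[j,\min(j+1,b_R)]$ it is convex in $1/\tau$. So its maximum is attained at $b_R$ or at an integer $j<b_R$, and equals the second entry in the formula for $\Delta$. The first entry comes from the constraint $n_R\delta^{2+d/b_R}\le1$. This constraint is necessary for every feasible profile. For the maximizing profiles it is equivalent to feasibility for $R$, because they have $w\le h_R$. \qed

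\subsection{Proof of Theorem \ref{thm:one}}
Let $\delta=\min_in_i^{-1/(2\gamma_i+d/b)}$, and let $i$ attain the minimum. Partition $[0,1]^d$ into cubes $I$ of side $h\asymp\delta^{1/b}$. Label $I$ by a majority vote of the points of sample $i$ in $I^+$.

Fix a large constant $M$. Cubes with $|m_Q|\le M\delta$ on $I\cap\Omega$ contribute $O(\delta^{1+\alpha})$ in total. On any other cube, Assumption \ref{a4} gives a point with $|m_S|\gtrsim(M\delta)^{\gamma_S}$. As $\beta_S\le1$, the oscillation of $m_S$ on $I^+$ is $O(\delta^{\gamma_S})$. For large $M$, the function $m_S$ therefore has a strict sign $\sigma$ on $I^+$ and varies there by at most a factor two. In particular, $\sigma m_P\ge0$ and $\sigma m_Q\ge0$ on $I^+\cap\Omega$.

The function $m_Q$ may still be very small on parts of $I^+$, so we use the $\mu_Q$-average $a_I$ of $|m_Q|$ over $I^+$. Whether $S=P$ or $S=Q$, the factor-two bound and Assumption \ref{a4} give $|m_P|\gtrsim a_I^\gamma$ on $I^+\cap\Omega$. Also $\mu_i(I^+)\asymp h^d$. Hence each summand $\sigma(Y-1/2)\mathbb I(X\in I^+)$ of the vote has mean $\gtrsim h^da_I^{\gamma_i}$ and variance $\lesssim h^d$. Since $n_ih^d\asymp\delta^{-2\gamma_i}$, Bernstein's inequality bounds the error probability by $\exp\{-c(a_I/\delta)^{2\gamma_i}\}$. An error costs at most $2a_I\mu_Q(I^+)$.

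If $a_I\le t$, then Markov's inequality gives $|m_Q|\le2t$ on at least half the mass of $I^+$. The cubes $I^+$ have bounded overlap, so Assumption \ref{a3} gives $\sum_{a_I\le t}\mu_Q(I^+)\lesssim t^\alpha$. Grouping the cubes by the size of $a_I$, we bound the risk by a constant times
\[
\delta^{1+\alpha}+\sum_{k\ge0}(2^{k+1}\delta)^{1+\alpha}\exp(-c\,2^{2\gamma_ik})\lesssim\delta^{1+\alpha}.
\]
The lower bound follows from Theorem \ref{thm:lower}, Corollary \ref{cor}(a) and $\Pi'(\theta)\subset\Pi(\theta)$. For orders at most one, this lower bound is Theorem 4 of \cite{LLS}. \qed

\begin{thebibliography}{99}
\bibitem[Auddy et~al., 2024]{ACC} Auddy, A., Cai, T.~T., and Chakraborty, A. (2024). Minimax and adaptive transfer learning for nonparametric classification under distributed differential privacy constraints. arXiv:2406.20088.
\bibitem[Audibert and Tsybakov, 2007]{AT} Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \textit{Annals of Statistics}, 35:608--633.
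\bibitem[Awerbuch and Kleinberg, 2008]{AK} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \textit{Journal of Computer and System Sciences}, 74:97--114.
\bibitem[Birg\'e, 1983]{Bi} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65:181--237.
\bibitem[Brudnyi and Ganzburg, 1973]{BG} Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \textit{Mathematics of the USSR-Izvestiya}, 7:345--356.
\bibitem[Cai and Wei, 2021]{CW} Cai, T.~T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. \textit{Annals of Statistics}, 49:100--128.
\bibitem[Chen and Feng, 2026]{CF} Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.
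\bibitem[Fan et~al., 2023]{FGK} Fan, J., Gao, C., and Klusowski, J.~M. (2023). Robust transfer learning with unreliable source data. arXiv:2310.04606.
\bibitem[Le~Cam, 1973]{LC} Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Annals of Statistics}, 1:38--53.
\bibitem[Liu et~al., 2020]{LLS} Liu, R., Li, K., and Shang, Z. (2020). A computationally efficient classification algorithm in posterior drift model: phase transition and minimax adaptivity. arXiv:2011.04147.
\bibitem[Reeve et~al., 2021]{RCS} Reeve, H.~W.~J., Cannings, T.~I., and Samworth, R.~J. (2021). Adaptive transfer learning. \textit{Annals of Statistics}, 49:3618--3649.
\bibitem[Tsybakov, 2009]{Ts} Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Xiang et~al., 2026]{XZY} Xiang, P., Zhou, L., and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
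\end{thebibliography}

\end{document}
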